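\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sz}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\wid}{width}

\title{Optimal Exponents for Structure-Preserving Neural Reconstruction of Convex Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest known approximation rates for deep ReLU networks come from constructions which do not preserve convexity. We ask what is lost when the approximant must be exactly convex and must keep the Lipschitz constant of its target.

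For ordinary ReLU networks, very little is lost. Suppose that a network of size $S$ is $L\eps$-close to an $L$-Lipschitz convex function on a centred ellipsoid or parallelotope in $\R^d$ with inradius at least $\eps$ and circumradius at most $1$. We construct a ReLU network which is convex and $L$-Lipschitz on all of $\R^d$, and whose size and error exceed $S$ and $L\eps$ by factors polynomial in $d$ and $\log(1/\eps)$. Networks which enforce convexity through nonnegative weights, such as convex neural functionals (CNFs), behave differently. Every bounded network of this kind can be rewritten, up to a small error on the interior of a ball, with logarithmically many bits per coefficient, whatever its depth and original weights. Consequently, in fixed dimension $d$ and up to logarithmic factors, the optimal size for uniformly $\eps$-approximating convex Lipschitz functions is $\eps^{-d/4}$ for ReLU networks, convex or not, and $\eps^{-d/2}$ for CNFs. The former rate uses real weights of unrestricted precision.
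\end{abstract}

\section{Introduction}
Convexity is often the one thing known for certain about a function that is otherwise seen only through data. This is the case in revealed-preference theory~\cite{Afriat}, in risk measurement~\cite{FS}, and in shape-constrained regression~\cite{Hildreth}. Kratsios~\cite{K} gave a finite-sample formula for convex Lipschitz functionals which preserves both properties and is computed by a ReLU multilayer perceptron (MLP). He also placed it in a trainable class, the convex neural functionals (CNFs), whose members are convex because their hidden weights are nonnegative.

That formula is a maximum of affine functions, evaluated piece by piece. In dimension $d$, such maxima need of order $\eps^{-d/2}$ pieces for accuracy $\eps$~\cite{Dudley,BI,BGS}, even for very smooth targets. Recent structure-preserving approximation theory for input-convex networks also passes through such maxima~\cite{PK}, although faster rates are known for special targets such as monomials~\cite{HKS}. Unconstrained networks have a much richer theory. They exploit smoothness, and with enough depth they need only the square root of the classical number of parameters~\cite{Y,YZ,LSYZ,Siegel}. Their outputs, however, need not be convex. We therefore ask: \textit{is there a reconstruction of convex functions with the following properties?}
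\begin{enumerate}
\item[(i)] \textbf{Convexity:} it is exactly convex on the whole space.
\item[(ii)] \textbf{Regularity:} it obeys the same Lipschitz bound as the target.
\item[(iii)] \textbf{Efficiency:} for every target, it is computed by a ReLU-MLP which is almost as small and as accurate as the best unconstrained one.
\end{enumerate}
\textit{If so, can CNFs do the same?}

\subsection*{Contributions.}
Theorem~\ref{t:transfer} is a \textbf{transfer principle} giving (i)--(iii) on ellipsoids and parallelotopes. The new network has size linear in that of the old one, and both overheads are polynomial in $d$ and $\log(1/\eps)$. In fixed dimension, every algebraic rate of uniform ReLU approximation of a convex Lipschitz target on such a domain is therefore attained, up to logarithms, by exactly convex networks.

Theorem~\ref{t:bits} is a \textbf{finite-precision theorem} for sign-constrained networks. It bounds their metric entropy with no dependence on depth or on the magnitude of the weights.

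Theorem~\ref{t:rates} deduces the \textbf{optimal exponents} on the class of convex Lipschitz functions in fixed dimension. They are $d/4$ for MLPs, with or without (i) and (ii), and $d/2$ for CNFs. Enforcing convexity by signs thus squares the worst-case size, whereas convexity itself costs at most logarithmic factors.

\subsection*{Earlier Work.}
Gagneux et al.~\cite{GMSG} asked how input-convex networks~\cite{AXK} compare with ReLU networks that happen to be convex. Lower bounds for the former follow from extension complexity~\cite{HL}, and exponential separations are known for the exact representation of particular functions in growing dimension~\cite{HS,BHKL}. Kolman, Kore\v{c}ek and Tiwary~\cite{KKT} turn an exact optimization algorithm for an integral polytope into an exact ReLU network. Here the available values are inexact and may violate convexity, so a convex function that can be evaluated exactly must first be constructed. The closest geometric result is the data structure of Arya, da Fonseca and Mount~\cite{AFM} for approximate polytope membership. It covers a body by locally adapted ellipsoids, but its answers are not required to describe a convex set.

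We borrow several tools: entropic smoothing and its self-concordance~\cite{BE}, random-walk integration and its tolerance of noise~\cite{AK,LV6,LV,BLNR}, randomly shifted rounding (cf.~\cite{SZ}), and the use of medians to discard failed digit extractions~\cite{LSYZ,Siegel}. Theorem~\ref{t:bits} is related in spirit to Rothvo\ss's rounding of extended formulations~\cite{R}. That rounding does not preserve sparsity, which our lower bound requires.

\subsection*{Organization of Paper.}
Section~\ref{s:pre} fixes the models. Section~\ref{s:main} states the results, and Section~\ref{s:con} lists some open questions. The proofs are in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:pre}
\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $B$ is its closed unit ball in $\R^d$, and $\|\cdot\|$ is the operator norm.
\item Inequalities between symmetric matrices refer to the semidefinite order. We write $J'=(1\pm\sigma)J$ if $(1-\sigma)J\le J'\le(1+\sigma)J$.
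\item A convex body is a compact convex set with non-empty interior. A centred parallelotope is an invertible linear image of $[-1,1]^d$.
\item Constants implicit in $O(\cdot)$ are absolute unless stated otherwise.
\end{itemize}

\subsection{Deep Learning Models}
A \emph{ReLU-MLP} alternates affine maps with componentwise applications of $\ReLU=\max\{0,\cdot\}$. Its depth is the number of affine maps, its width is the largest hidden dimension, and its size is the number of non-zero weights and biases. Weights are arbitrary real numbers.

\begin{definition}[Convex Neural Functionals~\cite{K}]
A CNF on $\R^d$ starts from finitely many affine functions of the input. Each hidden layer applies an affine map with nonnegative matrix, then activations $t\mapsto\max\{t,\alpha t\}$ with $\alpha\in[0,1]$, and then maxima over the blocks of a partition of the coordinates. The readout is affine with nonnegative weights. The size is the number of non-zero coefficients in all these affine maps.
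\end{definition}

\begin{definition}[Sign-Constrained Circuits]
A sign-constrained circuit with $N$ gates is a sequence $h_1,\dots,h_N:\R^d\to\R$ with output $h_N$. Each $h_v$ is an affine function, or $ah_i+bh_j$ with $a,b\ge0$, or $\max\{h_i,h_j\}$, where $i,j<v$.
\end{definition}

Every gate of such a circuit is convex. A CNF of size $S\ge1$ is a sign-constrained circuit with $O(S)$ gates, since a neuron with no non-zero coefficient is identically zero. The same holds for ReLU input-convex networks~\cite{AXK} and their maxout versions~\cite{HKS}.

\section{Main Results}\label{s:main}
\begin{setting}\label{set}
Let $d\ge1$, $L>0$ and $0<\eps\le1/2$, and put $\Lambda=d+\log_2(1/\eps)$. Let $C\subset\R^d$ be a centred ellipsoid or parallelotope with $\eps B\subseteq C\subseteq B$. Let $\rho:C\to\R$ be convex and $L$-Lipschitz.
\end{setting}

\begin{theorem}[Convexity and Regularity at Near-Linear Cost]\label{t:transfer}
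There is an absolute constant $c$ with the following property. In Setting~\ref{set}, let $g$ be any ReLU-MLP with $\sup_C|g-\rho|\le L\eps$. Then there is a ReLU-MLP $f$, convex and $L$-Lipschitz on all of $\R^d$, such that
\[
\sup_C|f-\rho|\le\Lambda^cL\eps
\qquad\text{and}\qquad
\sz(f)\le\Lambda^c(1+\sz(g)).
\]
Moreover, $\dep(f)\le\Lambda^c\dep(g)$ and $\wid(f)\le\wid(g)+\Lambda^c$.
\end{theorem}

The network $g$ serves only as a table of noisy samples. Each evaluation of $f$ reads at most $\Lambda^c$ entries of this table, and all evaluations agree exactly with a single convex function; see Theorem~\ref{t:local}.

The theorem also applies in a Hilbert space $H$. Let $C\subset H$ be a compact centred ellipsoid in the unit ball, and let $P$ project onto the $d\ge1$ axes whose semi-lengths are at least $\eps$. Suppose that an MLP $g$, applied to finitely many linear measurements, is $L\eps$-close on $C$ to an $L$-Lipschitz convex $\rho$. On $PC\subseteq C$, the measurements can be absorbed into the first layer at the cost of a factor $d$ in size. Theorem~\ref{t:transfer} then gives a convex $L$-Lipschitz functional $f\circ P$ on $H$ with error at most $(\Lambda^c+1)L\eps$. This is informative when the semi-axes decay quickly.

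We turn to networks whose convexity is guaranteed by their signs.

\begin{theorem}[Sign-Constrained Networks Have Finite Precision]\label{t:bits}
Let $\Phi$ be computed by a sign-constrained circuit with $N$ gates and arbitrary real coefficients, and suppose that $|\Phi|\le1$ on $B$. For every $0<\eps\le1/2$, there is a sign-constrained circuit $\Phi'$ with $O(N)$ gates, whose coefficients are dyadic numbers of $O(\log(dN/\eps))$ bits, such that
\[
\sup_{(1-\eps)B}|\Phi-\Phi'|\le\eps.
\]
In particular, the CNFs of size at most $S$, $S\ge1$, which are bounded by $1$ on $B$ have a uniform $\eps$-cover on $(1-\eps)B$ of cardinality $\exp O(dS\log(dS/\eps))$.
\end{theorem}

For a class of convex $1$-Lipschitz functions on $C$, let $S_{\rm MLP}(\eps)$ be the least $S$ such that every member is uniformly within $\eps$ of a ReLU-MLP of size at most $S$. Define $S_{\rm cvx}(\eps)$ in the same way using only MLPs which are convex and $1$-Lipschitz on $\R^d$, and $S_{\rm CNF}(\eps)$ using CNFs.

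\begin{theorem}[Optimal Exponents]\label{t:rates}
Fix a convex body $C\subset\R^d$, and consider all convex $1$-Lipschitz functions on $C$. There is $K=K(C)$ such that, for all sufficiently small $\eps$,
\begin{gather*}
K^{-1}\eps^{-d/4}\le S_{\rm MLP}(\eps)\le S_{\rm cvx}(\eps)\le\eps^{-d/4}\log^K(1/\eps),\\
\frac{\eps^{-d/2}}{K\log(1/\eps)}\le S_{\rm CNF}(\eps)\le K\eps^{-d/2}.
\end{gather*}
\end{theorem}

The upper bound for CNFs is classical and uses a single maximum. On this class, therefore, depth saves CNFs at most a logarithmic factor. The gap persists for smooth targets.

\begin{corollary}[Smooth Targets]\label{c:smooth}
Fix a cube $C\subset\R^d$ and an integer $k\ge2$, and consider the convex $1$-Lipschitz functions in the unit ball of $W^{k,\infty}(C)$. For some $K=K(C,k)$ and all sufficiently small $\eps$,
\[
K^{-1}\eps^{-\frac d{2k}}\le S_{\rm MLP}(\eps)\le S_{\rm cvx}(\eps)\le\eps^{-\frac d{2k}}\log^K(1/\eps),
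\qquad
S_{\rm CNF}(\eps)\ge\frac{\eps^{-d/k}}{K\log(1/\eps)}.
\]
\end{corollary}

\section{Conclusion}\label{s:con}
In Setting~\ref{set}, exact convexity and the Lipschitz bound can be imposed on any ReLU approximant at a cost polynomial in $d$ and $\log(1/\eps)$ (Theorem~\ref{t:transfer}). Sign constraints limit the information that each weight can carry (Theorem~\ref{t:bits}), and this doubles the optimal exponent for convex Lipschitz functions (Theorem~\ref{t:rates}).

These are results on representation. We have not optimized $c$. The upper bounds $\eps^{-d/4}$ and $\eps^{-d/(2k)}$ inherit the high-precision weights of~\cite{Siegel}. The convexity of $f$ relies on $g$ being close to a convex function, so it need not survive further training.

\subsection{Future Work}
We do not know which logarithms in Theorem~\ref{t:rates} are necessary. We also do not know whether some other parametrization, convex for every value of its parameters, attains the exponent $d/4$.

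\section{Proofs}\label{s:proofs}
\subsection{Proof of the Transfer Principle (Theorem~\ref{t:transfer})}
By changing the output layer, we may assume that $L=1$ and $\rho(0)=0$. A quantity is called \emph{polynomial} if it is at most $\Lambda^{O(1)}$. Since $\Lambda\ge2$, this absorbs absolute constants. We may assume that $\eps$ is smaller than any fixed inverse polynomial, because otherwise $f=0$ suffices.

All numbers handled by Boolean circuits below have polynomially many bits. The circuits may contain hard-wired data, including an approximation of the matrix defining $C$. A \emph{sample table} assigns to each dyadic point $\xi\in C$ a dyadic number within $2\eps$ of $\rho(\xi)$. A \emph{lookup gate} maps the bits of $\xi$ to the bits of this number, and may behave arbitrarily on other real inputs. We prove the following technical version.

\begin{theorem}[Local Reconstruction from Noisy Samples]\label{t:local}
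In Setting~\ref{set} with $L=1$ and $\rho(0)=0$, fix a sample table. There is a ReLU network of polynomial size, containing polynomially many lookup gates, whose output $f$ is convex and $1$-Lipschitz on $\R^d$ and satisfies $\sup_C|f-\rho|\le\Lambda^{O(1)}\eps$.
\end{theorem}

The proof has four steps. We first integrate log-concave densities from noisy values. This lets us estimate the second-order Taylor expansion of a smoothed version of $\rho$. We then attach convex piecewise affine patches to cells shaped by its Hessian, so that only polynomially many patches can be maximal at any point and these can be found. Finally, we compute the maximum exactly by a network.

\subsubsection{Step 1 - Integration from Noisy Values}
Let $D$ be a centred ellipsoid or parallelotope with $\varrho B\subseteq D\subseteq B$, where $\varrho\ge\eps$. Let $V:D\to\R$ be convex and $M$-Lipschitz, with $M\ge1$. Let $\pi$ be the probability density on $D$ proportional to $e^{-V}$, with mean $m$ and covariance $\Sigma$, and put
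\[
I(V)=\log\Big(\frac1{\operatorname{vol}D}\int_De^{-V}\Big).
\]
Shrinking $D$ by the factor $1/M$ towards a minimizer gives
\begin{equation}\label{e:laplace}
0\le-I(V)-\min V\le2+d\log M.
\end{equation}
We also have, with an absolute constant $c_0>0$,
\begin{equation}\label{e:cov}
c_0\varrho^2(d+M)^{-2}\,\mathrm{Id}\le\Sigma\le\mathrm{Id}.
\end{equation}
For the lower bound, let $X\sim\pi$, let $\theta$ be a unit vector, and put $t=1/(2d+2M)$. With an independent random sign, $X'=(1-t)X\pm t\varrho\theta$ has density at most $(1-t)^{-d}e^{2tM}\pi\le e^2\pi$. Hence $t^2\varrho^2\le\mathbb E\ip{\theta}{X'-m}^2\le e^2\theta^\top\Sigma\theta$.

We use the following facts from~\cite{LV}.
\begin{itemize}
\item Marginals of log-concave densities are log-concave. A log-concave density on $\R$ with variance $s^2$ is bounded by $1/s$, and its fourth central moment is $O(s^4)$.
\item Suppose that the covariance of a log-concave density lies between two absolute positive multiples of the identity. Start the lazy Metropolis ball walk from a density at most $W$ times the target. With a suitable step radius, inverse-polynomial in $d,W,1/\xi$, the walk is within $\xi$ of the target in total variation after a number of steps polynomial in $d,W,1/\xi$~\cite[Theorem~2.2]{LV}.
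\end{itemize}
This walk proposes a uniform point of a ball around the current point, and accepts with probability equal to the ratio of the densities, capped at $1$. The next lemma is the usual annealing algorithm. We give its proof because we need it to tolerate inverse-polynomial noise.

\begin{lemma}\label{l:int}
Let $1/\zeta\ge2$ and $P$ be polynomial, and let $M=\eps^{-3}$. There are an inverse-polynomial $\delta\in(0,1)$ and a randomized Boolean circuit of polynomial size with the following property. Suppose that $V$ is as above, that $|V|\le M$, and that the circuit can query $V$ at dyadic points of $D$ with error at most $\delta$. Then, with probability at least $1-2^{-P}$, it returns dyadic $\tilde I,\tilde m,\tilde\Sigma$ with
\[
|\tilde I-I(V)|\le\zeta,\qquad|\Sigma^{-1/2}(\tilde m-m)|\le\zeta,\qquad\tilde\Sigma=(1\pm\zeta)\Sigma.
\]
The number $\delta$ does not depend on $P$.
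\end{lemma}
\begin{proof}
For the analysis, subtract a constant so that $\min V=0$. Put $\beta_0=0$, $\beta_1=1/(2M)$ and $\beta_{j+1}=\min\{1,(1+1/d)\beta_j\}$. The value $1$ is reached after polynomially many stages. Let $Z(\beta)=e^{I(\beta V)}$, and let $\pi_j\propto e^{-\beta_jV}$ have covariance $\Sigma_j$.

A homothety about a minimizer shows that $(\beta/\beta')^dZ(\beta)\le Z(\beta')\le Z(\beta)$ for $0<\beta\le\beta'$. Also $Z(\beta_1)\ge1/e$. Hence
\[
\pi_{j+1}\le e\,\pi_j.
\]
This gives $\Sigma_{j+1}\le e\Sigma_j$. It also gives $\Sigma_{j+1}\ge\Sigma_j/(12e^2)$, by the first fact above and because a density on $\R$ bounded by $A$ has variance at least $1/(12A^2)$. For $j\ge1$, Jensen's inequality gives
\[
\mathbb E_{\pi_j}(\pi_j/\pi_{j+1})^{1/2}\le\mathbb E_{\pi_j}e^{\beta_jV/(2d)}\le\big(Z(\beta_j/2)/Z(\beta_j)\big)^{1/d}\le2.
\]
The bound $2$ also holds for $j=0$. By Markov's inequality, for $\xi\le1/2$, the density $\pi_j$ is within $\xi$ in total variation of a density bounded by $8\xi^{-2}\pi_{j+1}$.

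Assume first that values and arithmetic are exact. We can sample $\pi_0$ directly. Suppose that $\Sigma_0,\dots,\Sigma_j$ are known within a factor $2$. To sample $\pi_{j+1}$, draw from $\pi_0$ and run the ball walks for $\pi_1,\dots,\pi_{j+1}$ in turn, each in coordinates normalizing the preceding covariance estimate. The total variation error is $O((j+1)\xi)$.

Independent repetitions estimate the mean and covariance at each stage, as well as
\[
Z(\beta_{j+1})/Z(\beta_j)=\mathbb E_{\pi_j}e^{-(\beta_{j+1}-\beta_j)V}.
\]
The last integrand is at most $e$ times its mean. By this bound, the fourth moment bound and Chebyshev's inequality, polynomially many exact samples give all these quantities to any prescribed inverse-polynomial relative accuracy, with probability at least $0.95$. Here means are measured in the covariance norm. Choose an inverse-polynomial $\xi$ so that the sampling errors sum to at most $0.05$. Adding the logarithms of the ratios estimates $I(V)$. The total number $T$ of steps is polynomial.

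Now use noisy values and finite precision. Couple the computed walks with exact walks which use the same coordinate changes. With polynomially many bits, corresponding points stay within $\delta/M$ of each other for as long as their acceptance decisions agree. The function $t\mapsto\min\{1,e^{-t}\}$ is $1$-Lipschitz, so each decision differs with probability $O(\delta)$. Use a membership test which accepts only points of $D$ and errs only in a thin boundary layer. By~\eqref{e:cov}, the proposal densities are at most $2^{\Lambda^{O(1)}}$, so polynomial precision makes the probability of this layer at most $\delta$ as well. The noise changes the estimate of $I(V)$ by $O(\delta)$. Logarithms of averages are computed after factoring out the largest term.

Taking $\delta$ to be a small constant multiple of $\zeta/T$ gives accuracy $\zeta/100$ with probability at least $3/4$. Repeat $O(P)$ times, and return an answer which agrees within $\zeta/10$, in its own covariance norm, with a majority of the answers.
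\end{proof}

We apply Lemma~\ref{l:int} only to families of $2^{\Lambda^{O(1)}}$ functions, each with fixed noisy values. By a union bound, one choice of the random bits works for the whole family. We hard-wire that choice, so \emph{all estimates below are deterministic}.

\begin{lemma}\label{l:min}
Consider $2^{\Lambda^{O(1)}}$ convex functions on $D$, each $10$-Lipschitz, bounded by $10$, and available with error $2\eps$. A circuit of polynomial size computes the minimum of each with error $\Lambda^{O(1)}\eps$.
\end{lemma}
\begin{proof}
Take $\zeta=1/2$ in Lemma~\ref{l:int}, apply it to the functions multiplied by $\delta/(2\eps)$, and use~\eqref{e:laplace}.
\end{proof}

\subsubsection{Step 2 - A Smooth Dual Form and Stable Coordinates}
Let $\rho^\star(p)=\max_{y\in C}\{\ip py-\rho(y)\}$. This function is convex, nonnegative and $1$-Lipschitz. By Lemma~\ref{l:min}, it can be computed at dyadic points of $B$ with error $\eps_1=\Lambda^{O(1)}\eps$, where we take $\eps_1\ge\eps$.

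An inverse-polynomial accuracy $\zeta$ will be fixed in Step~3. Let $\delta$ be given by Lemma~\ref{l:int} for this $\zeta$ and $D=B$. Let $\tau$ be a power of two in $[\eps_1/\delta,2\eps_1/\delta]$, and put $\Gamma=8/\tau$. Thus $\eps\le\tau\le\Lambda^{O(1)}\eps$, and we may assume that $\tau\le1/(10d)$. With $D=B$, define
\[
V_x(p)=\frac{\rho^\star(p)-\ip px}{\tau},\qquad U(x)=I(V_x),\qquad F=\tau U.
\]
This is an entropic version of the dual form in~\cite{K}. The gradient of $F$ is the mean of a density on $B$, so $|\nabla F|\le1$. Also $F(x)\le|x|$. For $x\in C$ we have $\rho(x)=\max_{p\in B}\{\ip px-\rho^\star(p)\}$, so~\eqref{e:laplace} gives
\begin{equation}\label{e:F}
\sup_C|F-\rho|\le\Lambda^{O(1)}\eps.
\end{equation}
The Hessian $J(x)=\nabla^2U(x)$ is $\tau^{-2}$ times the covariance of the same density. Hence $U$ is convex, and~\eqref{e:cov} gives
\begin{equation}\label{e:J}
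\tfrac14c_0(1+|x|)^{-2}\,\mathrm{Id}\le J(x)\le\tau^{-2}\,\mathrm{Id}.
\end{equation}
Third derivatives of $U$ are third central moments. As in~\cite{BE}, log-concavity therefore gives $|D^3U(x)[v,v,v]|=O((v^\top J(x)v)^{3/2})$. The standard consequence of this self-concordance~\cite[Theorem~2.1.1]{NN} is
\begin{equation}\label{e:sc}
J(x')=(1\pm O(s))J(x),\qquad s=|J(x)^{1/2}(x'-x)|,
\end{equation}
whenever $s$ is below an absolute constant.

Let $\mathbb X$ be the set of points in $3\Gamma B$ of a dyadic grid with mesh between $\tau\zeta/(4d)$ and $\tau\zeta/(2d)$. It has $2^{\Lambda^{O(1)}}$ elements. Lemma~\ref{l:int} estimates $U$, $\nabla U$ and $J$ on $\mathbb X$. At other rational points $z\in2\Gamma B$, we use the estimates at a nearest grid point, chosen by a fixed rule. By \eqref{e:J} and~\eqref{e:sc},
\begin{equation}\label{e:jet}
|\tilde U(z)-U(z)|=O(\zeta),\quad
|J(z)^{-1/2}(\widetilde{\nabla U}(z)-\nabla U(z))|=O(\zeta),\quad
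\tilde J(z)=(1\pm O(\zeta))J(z).
\end{equation}
All these Hessian estimates lie between $4^{-b}\mathrm{Id}$ and $4^b\mathrm{Id}$, for an integer $b=O(\Lambda)$ which depends only on $\eps$.

Nearby points must agree exactly on a coordinate system, although their Hessian estimates differ and may be very badly conditioned. The next lemma arranges this.

\begin{lemma}[Stable Coordinates]\label{l:frame}
Let $1/\kappa\ge2$ be polynomial. There are an inverse-polynomial $a\in(0,1)$ and a polynomial-time procedure, with a random seed $\omega$, which assigns to each dyadic symmetric matrix $J$ between $4^{-b}\mathrm{Id}$ and $4^b\mathrm{Id}$ an invertible dyadic matrix $A_\omega(J)$ and a margin $\mu_\omega(J)\ge0$, such that:
\begin{enumerate}
\item[(a)] $\|A^{-\top}JA^{-1}-\mathrm{Id}\|\le\kappa$ for $A=A_\omega(J)$;
\item[(b)] if $J'=(1\pm\sigma)J$ is another input and $4\sigma<\mu_\omega(J)$, then $A_\omega(J')=A_\omega(J)$ and $\mu_\omega(J')\ge\mu_\omega(J)-4\sigma$;
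\item[(c)] for each fixed $J$, we have $\mathbb P(\mu_\omega(J)\ge2a)\ge3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $J_t=J+4^b2^{-t}\mathrm{Id}$ for $0\le t\le4b$, and $J_{4b+1}=J$. Then $J_t/2\le J_{t+1}\le J_t$. Start with $A_0=2^b\mathrm{Id}$. At step $t$, form $N_t=A_t^{-\top}J_tA_t^{-1}$. We maintain that its spectrum lies in $[1/4,4]$.

Round each entry on or above the diagonal down to an independently shifted grid, whose mesh is a power of two between $\kappa/(200d)$ and $\kappa/(100d)$. Extend symmetrically to obtain $\hat N_t$. From $\hat N_t$ alone, compute a dyadic matrix $S_t$ with $\|S_t^\top S_t-\hat N_t\|\le\kappa/100$, and set $A_{t+1}=S_tA_t$. Then $\|S_t^\top S_t-N_t\|\le\kappa/50$, so $A_{t+1}^{-\top}J_tA_{t+1}^{-1}$ is within $\kappa/10$ of the identity. This preserves the spectral bound, and gives (a) for the output $A_{4b+2}$.

Let $\mu_\omega(J)$ be the least distance from any of the entries to its grid before rounding. While the runs on $J$ and $J'$ agree, their entries differ by at most $\|A_t^{-\top}(J'-J)A_t^{-1}\|\le4\sigma$. This proves (b) by induction.

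Finally, draw each shift uniformly from dyadic values with spacing at most $a$. Given the earlier shifts, an entry lies within $2a$ of its grid with probability $O(ad/\kappa)$. There are $O(bd^2)$ entries, so (c) holds when $a$ is a small constant multiple of $\kappa/(bd^3)$.
\end{proof}

\subsubsection{Step 3 - A Maximum of Affine Functions Which Can Be Evaluated Locally}
Put $w=1/(20d)$ and $\eta=w^2/32$. Choose inverse-polynomial parameters in the following order, where $\ll$ means smaller by a sufficiently large absolute factor:
\[
\kappa\ll\eta/d,\qquad a\text{ from Lemma~\ref{l:frame}},\qquad r\ll\min\{a,\kappa\}/d,\qquad\zeta\ll r^2\eta.
\]
We take $r$ to be a power of two. None of these choices involves $\tau$.

A \emph{colour} consists of a seed $\omega$ and a dyadic shift $s\in[0,1)^d$. A \emph{cell} of this colour is a pair $(A,n)$, with $A$ invertible and dyadic and $n\in\mathbb Z^d+s$. Its centre and local coordinates are
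\[
z=rA^{-1}n,\qquad u(x)=Ax/r-n.
\]
The cell is \emph{admitted} if
\[
|z|\le2\Gamma,\qquad A_\omega(\tilde J(z))=A,\qquad\mu_\omega(\tilde J(z))\ge a.
\]
Admission does not depend on any query point, and it can be tested by a circuit of polynomial size. Each colour has finitely many admitted cells.

The \emph{candidate} of a colour at $\hat x\in\mathbb X$ is the cell with $A=A_\omega(\tilde J(\hat x))$ and with $n$ a nearest point of $\mathbb Z^d+s$ to $A\hat x/r$. We say that $\hat x$ is \emph{near} $x$ if $|x-\hat x|\le\tau\zeta$. For admitted cells and candidates, \eqref{e:J} and Lemma~\ref{l:frame}(a) then give
\begin{equation}\label{e:near}
|u(x)-u(\hat x)|=O(\zeta/r)\le w/4.
\end{equation}

\begin{lemma}\label{l:cells}
There is a list of polynomially many colours such that, for every $x\in\Gamma B$:
\begin{enumerate}
\item[(a)] some admitted cell has $\|u(x)\|_\infty\le\frac12-w$;
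\item[(b)] every admitted cell with $\|u(x)\|_\infty<\frac12-\frac w2$ is the candidate of its colour at every $\hat x$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider (b). By~\eqref{e:near}, $\|u(\hat x)\|_\infty<1/2$, and hence $|J(z)^{1/2}(\hat x-z)|=O(r\sqrt d)$. By \eqref{e:sc} and~\eqref{e:jet}, $\tilde J(\hat x)=(1\pm a/8)\tilde J(z)$. Lemma~\ref{l:frame}(b) shows that the candidate has the same matrix $A$. It has the same $n$ because $\|u(\hat x)\|_\infty<1/2$.

For (a), fix $\hat x\in\mathbb X$ with $|\hat x|\le\Gamma+1$. Draw a colour at random, with $s$ independent of $\omega$ and uniform on a dyadic grid of mesh at most $w$. With probability at least $3/4$, we have $\mu_\omega(\tilde J(\hat x))\ge2a$. With probability at least $1-5wd=3/4$, the candidate satisfies $\|u(\hat x)\|_\infty\le\frac12-2w$.

Suppose that both events occur. Then $|J(\hat x)^{1/2}(z-\hat x)|=O(r\sqrt d)$. By~\eqref{e:J}, $|z|\le2\Gamma$. By \eqref{e:sc} and~\eqref{e:jet}, $\tilde J(z)=(1\pm a/8)\tilde J(\hat x)$. Lemma~\ref{l:frame}(b) shows that the candidate is admitted. Thus a random colour succeeds at $\hat x$ with probability at least $1/2$. Some list of $1+\lceil\log_2\#\mathbb X\rceil$ colours therefore succeeds at all such $\hat x$, and~\eqref{e:near} gives (a).
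\end{proof}

Fix this list. For an admitted cell, put $\bar U(u)=r^{-2}U(z+rA^{-1}u)$. On $[-\frac12,\frac12]^d$, its Hessian is within $O(\kappa+\zeta+r\sqrt d)$ of the identity. From~\eqref{e:jet} we compute dyadic approximations $\alpha$ of $\bar U(0)$ and $\gamma$ of $\nabla\bar U(0)$, with errors $O(\zeta/r^2)$ and $O(\zeta/r)$. They depend only on the cell. Our choice of parameters gives
\begin{equation}\label{e:quad}
|\bar U-q|\le\eta\ \text{ on }[-\tfrac12,\tfrac12]^d,\qquad q(u)=\alpha+\ip\gamma u+\tfrac12|u|^2.
\end{equation}
Let $\mathcal G$ be a grid of polynomially many points in $[-\frac12+w,\frac12-w]$, containing the endpoints, with mesh at most $w/(2\sqrt d)$. The \emph{patch} of the cell is
\begin{equation}\label{e:patch}
\phi(u)=\max_{v\in\mathcal G^d}\big\{q(u)-\tfrac12|u-v|^2\big\}
=\alpha+\ip\gamma u+\sum_{i=1}^d\max_{t\in\mathcal G}\big\{tu_i-\tfrac12t^2\big\}.
\end{equation}
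The first expression is a maximum of affine functions. The second has polynomial size.

\begin{lemma}\label{l:patch}
We have $\phi\le\bar U+\eta$ on $\R^d$. Moreover,
\[
\phi(u)\ge\bar U(u)-2\eta\ \text{ if }\|u\|_\infty\le\tfrac12-w,\qquad
\phi(u)\le\bar U(u)-3\eta\ \text{ if }\|u\|_\infty\ge\tfrac12-\tfrac w2.
\]
The slope of each affine piece of $\phi$ is a value of $\nabla\bar U$.
\end{lemma}
\begin{proof}
If $\|u\|_\infty\le\frac12-w$, some $v\in\mathcal G^d$ has $\frac12|u-v|^2\le\eta$. This gives the lower bound.

Let $\ell_v$ be the affine piece indexed by $v$, and let $Q$ be the cube $\|u\|_\infty\le\frac12-\frac w2$. By~\eqref{e:quad}, the convex function $\bar U-\ell_v$ is at least $-\eta$ on $Q$, at most $\eta$ at $v$, and at least $w^2/8-\eta=3\eta$ on $\partial Q$. By convexity along rays from $v$, it is at least $3\eta$ outside $Q$. It also attains its minimum in the interior of $Q$, and there $\nabla\bar U=\nabla\ell_v$.
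\end{proof}

Define our reconstruction by
\begin{equation}\label{e:f0}
f_0(x)=\tau r^2\max_{\text{admitted cells}}\phi(u(x)),\qquad x\in\R^d.
\end{equation}
It is a finite maximum of affine functions whose slopes are values of $\nabla F$. Hence it is convex and $1$-Lipschitz. Lemmas \ref{l:cells}(a) and~\ref{l:patch} give
\begin{equation}\label{e:f0F}
f_0(x)\le F(x)+\tau\le1+|x|\ \text{ on }\R^d,\qquad|f_0-F|\le\tau\ \text{ on }\Gamma B.
\end{equation}
Note that $\bar U(u(x))=r^{-2}U(x)$ is the same for all cells. For $x\in\Gamma B$, some patch is at least this value minus $2\eta$. Every maximizing cell therefore has $\|u(x)\|_\infty<\frac12-\frac w2$. By Lemma~\ref{l:cells}(b), \emph{the maximum in~\eqref{e:f0} is attained by one of the admitted candidates at $\hat x$, for any $\hat x$ near $x$.}

\subsubsection{Step 4 - Exact Computation by a ReLU Network}
We use three standard constructions. Boolean gates are computed exactly on bits by $\min$, $\max$ and $t\mapsto1-t$. The product of a bit $\beta$ and a number $t\in[-T,T]$ is $\ReLU(t+T(2\beta-1))-T\beta$. Finally, let $t\in[0,2^j)$ and $0<\nu<1$. Clipping $1+(t-2^{j-1})/\nu$ to $[0,1]$ gives the leading digit of $t$, unless $t\in(2^{j-1}-\nu,2^{j-1})$. Subtracting and repeating gives all digits of $\lfloor t\rfloor$ with $O(j)$ neurons, unless $t\in\mathbb Z+(-\nu,0)$.

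\begin{proof}[Proof of Theorem~\ref{t:local}]
Let $x\in\Gamma B$. Express $x$ in units of the mesh of $\mathbb X$, and add an integer offset to make its coordinates positive. Put $\nu=1/(2d+1)$. For $j=0,\dots,2d$, make one run which adds $j\nu$ to every coordinate and extracts digits. Each coordinate spoils at most one run. At least $d+1$ runs therefore obtain the exact bits of a point $\hat x$ near $x$.

In such a run, a Boolean circuit with lookup gates computes each colour's candidate, its admission bit, and its coefficients $\alpha,\gamma$. All of $A,n,\alpha,\gamma$ are dyadic with polynomially many bits. Products of bits with bounded real numbers thus give $u(x)$ and the patch~\eqref{e:patch} exactly, at the real point $x$. Subtract a large constant from the candidates which are not admitted, take the maximum, and multiply by $\tau r^2$. By Step~3, the result is $f_0(x)$. The median $\hat f$ of the $2d+1$ runs is computed by a sorting network, and it equals $f_0$ on $\Gamma B$.

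It remains to treat points outside $\Gamma B$. There is a norm $E$, computed by a ReLU network of polynomial size, with $(1-\tau)|x|\le E(x)\le|x|$; this is the folding construction of~\cite{BN}. In the plane, take absolute values. Then, for $i=1,\dots,j$, rotate by $-\pi/2^{i+1}$ and take the absolute value of the second coordinate. The resulting first coordinate is the support function of a regular $2^{j+1}$-gon inscribed in the unit circle. This norm is monotone in the absolute values of the coordinates. Nesting $d-1$ copies, with $j=O(\log(d/\tau))$, gives $E$.

The final network is
\[
f=\max\Big\{E-3,\ \min\big\{(1-2\tau)\hat f,\ 4\Gamma-6E\big\}\Big\}.
\]
We claim that $f=\max\{E-3,(1-2\tau)f_0\}$ everywhere. If $|x|\le\Gamma/2$, then $4\Gamma-6E\ge\Gamma\ge(1-2\tau)f_0$, which gives the claim. If $|x|\ge\Gamma/2=4/\tau$, then $(1-2\tau)f_0\le E-3$ by~\eqref{e:f0F}. In that case both sides equal $E-3$: for $|x|\le\Gamma$ because $\hat f=f_0$, and for $|x|>\Gamma$ because $4\Gamma-6E\le0\le E-3$.

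Thus $f$ is convex and $1$-Lipschitz on $\R^d$. On $C$ we have $E-3\le\rho$, so \eqref{e:F} and~\eqref{e:f0F} give the error bound.
\end{proof}

\subsubsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{t:transfer}]
If $g$ is constant, take $f=g$. Otherwise every weight matrix of $g$ is non-zero, so $\dep(g)\le\sz(g)$. Form a sample table by rounding the values of $g$ down to a dyadic grid of mesh between $\eps/2$ and $\eps$. Implement each lookup gate by a copy of $g$ followed by digit extraction. A gate has only finitely many valid inputs, so the extraction is exact on all of them once $\nu$ is small enough.

Arrange the network of Theorem~\ref{t:local} in layers, executing one copy of $g$ at a time. Carry the polynomially many other values forward using $t=\ReLU(t)-\ReLU(-t)$. This gives the stated size, depth and width.
\end{proof}

\subsection{Proof of the Finite-Precision Theorem (Theorem~\ref{t:bits})}
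We remove an affine function from each gate and rescale the remainder. Convexity then bounds both the new coefficients and the sensitivity of the output to each gate. Write $B'=(1-\eps)B$.

\begin{lemma}\label{l:touch}
Let $h$ be convex on $B$, with $h\ge0$, $h(0)=0$ and $\max_Bh=s$. Let $m$ be affine. If $h+m\le1$ on $B$ and $(h+m)(z)\ge0$ for some $z\in B'$, then
\[
|m(0)|\le1/\eps,\qquad|\nabla m|\le1/\eps,\qquad s\le2/\eps.
\]
\end{lemma}
\begin{proof}
Write $z=(1-\eps)z'$ with $z'\in B$. Convexity gives $0\le(1-\eps)+\eps m(0)$, so $1-1/\eps\le m(0)\le1$. Since $m\le1$ on $B$, we have $|\nabla m|\le1-m(0)\le1/\eps$. Hence $h\le1-m\le2/\eps$ on $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bits}]
\emph{Normal form.} Choose an affine minorant $\ell_v$ of each gate $h_v$ which touches it at $0$. For a sum gate $h_v=ah_i+bh_j$, take $\ell_v=a\ell_i+b\ell_j$. Put
\[
s_v=\max_B(h_v-\ell_v),\qquad\hat h_v=(h_v-\ell_v)/s_v.
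\]
If $s_v=0$, let $\hat h_v$ be the constant gate $0$. Then $0\le\hat h_v\le1$ on $B$. From $|\Phi|\le1$ we get $|\ell_N(0)|\le1$, $|\nabla\ell_N|\le2$ and $s_N\le4$. If $s_N=0$, it suffices to round $\ell_N$, so assume that $s_N>0$.

A sum gate with $s_v>0$ becomes $\hat h_v=\alpha_i\hat h_i+\alpha_j\hat h_j$ on $B$, where $\alpha_i=as_i/s_v$ and $\alpha_j=bs_j/s_v$ lie in $[0,1]$. A maximum gate with $s_v>0$ becomes a maximum of two branches
\[
\alpha_i\hat h_i+m_i,\qquad\alpha_i=s_i/s_v,\qquad m_i=(\ell_i-\ell_v)/s_v.
\]
Delete any branch which attains the maximum nowhere on $B'$. The recursion remains valid on $B'$. By Lemma~\ref{l:touch}, all coefficients of the remaining branches are at most $2/\eps$ in absolute value.

\emph{Sensitivity.} Fix $z\in B'$. At each maximum gate of the original circuit, keep one input attaining the maximum at $z$. The resulting circuit computes affine functions $t_v\le h_v$, with equality at $z$. Let $\lambda_{vu}$ be the sum, over its paths from $v$ to $u$, of the products of the weights, with $\lambda_{vv}=1$. Since all weights are nonnegative, induction on $u$ gives
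\[
h_u-t_u\ge\lambda_{vu}(h_v-t_v)\qquad\text{on }\R^d.
\]
The function
\[
\frac{t_N-\ell_N+\lambda_{vN}(h_v-t_v)}{s_N}
\]
is therefore at most $\hat h_N\le1$ on $B$, and it equals $\hat h_N(z)\ge0$ at $z$. On $B$, it differs from $(\lambda_{vN}s_v/s_N)\hat h_v$ by an affine function. Lemma~\ref{l:touch} yields
\begin{equation}\label{e:sens}
\lambda_{vN}s_v/s_N\le2/\eps.
\end{equation}
The scale factors telescope along paths. Hence the left side bounds the total weight of the selected paths from $v$ to the output in the normalized circuit.

\emph{Rounding.} Let $\delta$ be a power of two. Round each $\alpha_i$ down to $\alpha_i'\in\delta\mathbb Z$. Replace each $m_i$ by an affine function $m_i'$, with coefficients in $\delta\mathbb Z$, such that $0\le m_i-m_i'\le(2d+1)\delta$ on $B$. Add the branch $0$ to every maximum, and call the new gates $h_v'$. By induction,
\[
0\le h_v'\le\hat h_v\qquad\text{on }B'.
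\]
It remains to bound $e_v=\hat h_v(z)-h_v'(z)$ from above, and for this we may follow the branches selected at $z$. At a maximum gate with selected input $i$,
\[
e_v\le\alpha_i'e_i+(\alpha_i-\alpha_i')\hat h_i(z)+(m_i-m_i')(z)\le\alpha_ie_i+(2d+2)\delta.
\]
At a sum gate, $e_v\le\alpha_ie_i+\alpha_je_j+2\delta$. Unrolling these inequalities and using~\eqref{e:sens} gives $e_N\le(2d+2)\delta\cdot2N/\eps$.

Round $\ell_N$ and $s_N$ to precision $\delta$, and set $\Phi'=\ell_N'+s_N'h_N'$. When $\delta$ is a small constant multiple of $\eps^2/(dN)$, the error on $B'$ is at most $\eps$. All coefficients are $O(1/\eps)$, which gives the bound on their length. There are $O(dN)$ coefficients, and the graph is described by $O(N\log(2N))$ bits. This gives the covering bound.
\end{proof}

\subsection{Proof of the Optimal Exponents (Theorem~\ref{t:rates} and Corollary~\ref{c:smooth})}
In this subsection, constants may depend on $d$, $C$ and $k$. We use the following case of~\cite[Theorem~1]{Siegel}. Every function in the unit ball of $W^{k,\infty}$ of a fixed cube is uniformly within $\eps$ of a ReLU-MLP of width $25d+31$ and depth $O(\eps^{-d/(2k)})$. Such a network has size $O(\eps^{-d/(2k)})$.

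\begin{proof}[Proof of the upper bounds]
For Corollary~\ref{c:smooth}, translate and rescale the cube, and combine this result with Theorem~\ref{t:transfer}. Then divide the initial accuracy by a suitable power of $\log(1/\eps)$.

A convex Lipschitz function need not belong to $W^{2,\infty}$, so for Theorem~\ref{t:rates} we store a conjugate instead. Rescale so that $C\subseteq B$. Extend $\rho$ to the convex $1$-Lipschitz function $x\mapsto\min_{y\in C}\{\rho(y)+|x-y|\}$ on $\R^d$, and normalize $\rho(0)=0$. Let
\[
h(y)=\max_{x\in\R^d}\big\{\ip xy-\rho(x)-\tfrac12|x|^2\big\}.
\]
As the conjugate of a $1$-strongly convex function, $h$ is convex and has a $1$-Lipschitz gradient. Also $0\le h(0)\le1/2$ and $|\nabla h(y)|\le1+|y|$. Hence $h$ is within $\eps$, on $[-2,2]^d$, of an MLP of size $O(\eps^{-d/4})$.

By duality, for $x\in B$,
\[
\rho(x)=-\tfrac12|x|^2-\min_{y\in B}\big\{h(2y)-2\ip xy\big\},
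\]
since the unconstrained minimum is attained at $2y=x+p$ for any $p\in\partial\rho(x)$. Lemma~\ref{l:min} thus computes a sample table for $\rho$ on $B$ with error $\Lambda^{O(1)}\eps$, using polynomially many rounded evaluations of the network for $h$ per entry. Apply Theorem~\ref{t:local} on $B$ with this table, and implement the evaluations as in the proof of Theorem~\ref{t:transfer}. We obtain a convex $1$-Lipschitz MLP of size $\Lambda^{O(1)}\eps^{-d/4}$ and error $\Lambda^{O(1)}\eps$. Adjusting $\eps$ by a power of its logarithm bounds $S_{\rm cvx}$.

For completeness, we recall the classical bound for CNFs~\cite{Dudley,BI,BGS}. Among the pairs $(x,p)$ with $x\in C$ and $p\in\partial\rho(x)$, choose $O(\eps^{-d/2})$ whose sums $x+p$ form a $\sqrt\eps$-net of all such sums. For every $(x,p)$, some chosen pair $(x',p')$ satisfies
\[
0\le\rho(x)-\rho(x')-\ip{p'}{x-x'}\le\ip{p-p'}{x-x'}\le\tfrac14|x+p-x'-p'|^2\le\eps.
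\]
The maximum of the chosen tangent planes is a CNF of size $O(\eps^{-d/2})$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
For Theorem~\ref{t:rates}, take $k=2$ below. Translate and rescale so that $B\subseteq C$. We use the usual family of perturbed quadratics. Fix a smooth function $\psi$ supported in $B$ with $\psi(0)=1$. For small $t>0$, choose $n\asymp t^{-d}$ points $x_j\in\frac12B$ at mutual distances greater than $2t$, and put
\[
\rho_\sigma(x)=c_1|x|^2+c_2t^k\sum_{j=1}^n\sigma_j\psi\Big(\frac{x-x_j}t\Big),\qquad\sigma\in\{-1,1\}^n.
\]
Choose $c_1$ small and then $c_2$ much smaller. Since $k\ge2$, these functions are convex, belong to the class under consideration, and are bounded by $1/2$ on $B$. Choose $t$ so that $c_2t^k=3\eps$. Then $n\asymp\eps^{-d/k}$.

Suppose that each $\rho_\sigma$ is within $\eps$ of a CNF of size at most $S$. These CNFs are bounded by $1$ on $B$, and any two of them differ by at least $4\eps$ at some $x_j$. Theorem~\ref{t:bits} gives $n=O(S\log(S/\eps))$. This implies the lower bounds on $S_{\rm CNF}$.

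For MLPs we follow the counting argument of~\cite{GJ,Y}. If MLPs $g$ of size at most $S$ approximate all the $\rho_\sigma$, then the numbers $g(x_j)-c_1|x_j|^2$ realize all $2^n$ sign patterns. After deleting neurons with no non-zero parameter, there are at most $(S+d)^{O(S)}$ possible graphs. Fix one. For each point $x_j$ and each of the at most $2^S$ activation patterns, all pre-activations and the output are polynomials of degree $O(S)$ in at most $S$ parameters. The pattern of output signs is therefore determined by the signs of $O(nS2^S)$ such polynomials. By Warren's bound~\cite{Warren,GJ}, $m\ge S$ polynomials of degree at most $\Delta$ in $S$ variables have at most $(O(m\Delta/S))^S$ sign patterns. Hence $n=O(S^2+S\log n)$, and so $S$ is at least a constant multiple of $\sqrt n\asymp\eps^{-d/(2k)}$.
\end{proof}

\end{document}
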